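\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\hatL}{\widehat{\mathcal{L}}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Rad}{\mathfrak{R}_n}
\newcommand{\one}{\mathbf{1}}

\title{Tight Pareto Excess Bounds for Arbitrarily Many Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
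\maketitle

\begin{abstract}
Pareto-based learning discards every hypothesis that is dominated on the training data. Súkeník and Lampert proved that this is safe: each truly Pareto-optimal hypothesis is approximated by an empirically Pareto-optimal one. For $N$ Lipschitz losses and $n$ samples, their error is of order $R+\sqrt{\log N/n}$, where $R$ bounds the Rademacher complexity. We determine how far this can be improved. The number of objectives can be replaced by the packing number of the hypothesis class, so the guarantee holds for \emph{any} number of objectives, even when uniform convergence fails. A matching lower bound holds for each individual class whose packing numbers at scale $\epsilon$ are at least $\epsilon^{-3/2}$. We also find the worst-case error, up to absolute constants, as a function of $n$, $N$, $R$ and the curvature of the losses. As $N$ grows, it saturates at $R^{1/2}$ for Lipschitz losses and at $R^{2/3}$ for strongly convex ones. For norm-bounded linear predictors, the tight rates are $n^{-1/4}$ and $n^{-1/3}$.
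\end{abstract}

\section{Introduction}
A learned model is often judged by many criteria at once. There may be one objective for each label, each subgroup of a population, or each cost function that a future user could have. Such families are usually specified implicitly, and their size can be exponential in the natural parameters of the problem. If no trade-off has been fixed, the learner can still remove all hypotheses that are dominated on the training set. What remains is the \emph{empirically Pareto-optimal set}.

The statistical justification for this step is the \emph{Pareto excess bound} of Súkeník and Lampert \cite[Theorem~4a]{SL}. It says that for every truly Pareto-optimal hypothesis, some remaining hypothesis is almost as good in all objectives. Its proof takes a union bound over the $N$ objectives, and the result is vacuous once $\log N$ reaches the sample size. This looks unavoidable, because at that point some of the empirical objectives can indeed be wrong by a constant.

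In this work, we show that it is avoidable and identify what takes its place.
1) We prove a Pareto excess bound in which $N$ is replaced by $\min\{N,\Mcal(\epsilon)\}$, where $\Mcal(\epsilon)$ is the packing number of the class at the target accuracy.
2) We prove a matching lower bound for every class with $\Mcal(\epsilon)\geq\epsilon^{-3/2}$. With an unrestricted number of objectives, the sample complexity of such a class is $\epsilon^{-2}\log\Mcal(\epsilon)$, up to constants in front and in the scale.
3) We determine the best possible bound in terms of Rademacher complexity, for all $N$ and for all degrees of strong convexity. The hard instances use only hinge or squared losses.

\section{Notation and background}\label{sec:background}
Throughout, $c$ and $C$ are positive absolute constants whose values may change between occurrences. Logarithms are natural. We assume that all suprema and events below are measurable.

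\subsection{Multi-objective learning}
Let $P$ be a distribution of pairs $z=(x,y)\in\mathcal X\times\mathcal Y$, where the label space $\mathcal Y$ is arbitrary. Let $P_n$ be the empirical distribution of $n$ independent samples. We write $Pf$ for the mean of $f$ and $\|\cdot\|_p$ for the $L^p(P)$-norm. Given a class $\Hcal$ of real-valued functions on $\mathcal X$ and losses $\ell_1,\dots,\ell_N$, the true and empirical objectives are
\[
\Lcal_i(h)=P\,\ell_i(z,h(x)),\qquad \hatL_i(h)=P_n\,\ell_i(z,h(x)).
\]
We compare two hypotheses by
\[
D(g,h)=\max_{i\in[N]}\bigl[\Lcal_i(g)-\Lcal_i(h)\bigr],\qquad
\widehat D(g,h)=\max_{i\in[N]}\bigl[\hatL_i(g)-\hatL_i(h)\bigr].
\]
Both quantities satisfy the triangle inequality. We say that $g$ \emph{weakly dominates} $h$ if $D(g,h)\leq0$. It \emph{strongly dominates} $h$ if, in addition, it is strictly better in some objective. The \emph{Pareto-optimal set} $\Pcal$ consists of the hypotheses that are not strongly dominated. The empirical objectives define $\widehat\Pcal$ in the same way.

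\begin{definition}
The \emph{Pareto excess} of a sample is
\[
\Ecal=\sup_{h^*\in\Pcal}\ \inf_{\hat h\in\widehat\Pcal}\ D(\hat h,h^*),
\]
with $\Ecal=0$ if $\Pcal$ is empty.
\end{definition}

Repeating an objective does not change $\Ecal$. Neither does adding a function of $z$ to a loss, so we do not insist on nonnegative losses.

\subsection{Complexity measures}
The \emph{Rademacher complexity} is $\Rad(\Hcal)=\E\sup_{h\in\Hcal}\frac1n\sum_{l=1}^n\omega_lh(x_l)$, where the $\omega_l$ are independent uniform signs. The \emph{packing number} $\Mcal_P(r)$ is the largest number of hypotheses whose pairwise $L^1(P)$-distances exceed $r$. A maximal packing is an $r$-net. The \emph{uniform packing number} is $\Mcal(r)=\sup_P\Mcal_P(r)$.

For $1$-Lipschitz losses with values in $[0,1]$, inserting the standard Rademacher bound into \cite[Theorem~4a]{SL} gives, with probability at least $1-\delta$,
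\begin{equation}\label{eq:SL}
\Ecal\leq C\Bigl(\Rad(\Hcal)+\sqrt{\log(2N/\delta)/n}\Bigr).
\end{equation}

\section{Related work}
Cortes et al.~\cite{Cortes} proved a generalization bound for the worst mixture of several Lipschitz losses. Súkeník and Lampert~\cite{SL} reduced its dependence on $N$ to $\sqrt{\log N}$ and introduced the Pareto excess bound. Their paper is the closest to ours. Later work has concentrated on families of scalarizations. Wegel et al.\ study regularization in high dimensions~\cite{WKTY}, and prove localized bounds and lower bounds in a semi-supervised setting~\cite{WSPY}. Covering numbers of the Pareto-front appear in~\cite{WDSY}, where the goal is to learn a new task. The bandit literature studies identification of the Pareto set among finitely many arms~\cite{Auer,Ararat,Kone}. Omnipredictors~\cite{Omni} handle infinite families of losses, but they do so by post-processing a separate predictor. We are not aware of an earlier Pareto excess bound for general classes that is independent of $N$, or of lower bounds for this regime.

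Our upper bounds build on known ideas. Fixing one test function for each pair of points in a net is the device behind Yatracos' minimum distance estimator~\cite{Yatracos}. Single-scale $L^1$-covering bounds for one objective are classical~\cite{Haussler92}, as is the use of convexity and localization for faster rates~\cite{LBW,BBM}. For one objective, chaining usually improves on the single-scale bound. Our lower bounds show that for many objectives it cannot.

\section{Main results}\label{sec:main}
This section states the results and explains the main arguments. Complete proofs are in Appendix~\ref{sec:proofs}.

\paragraph{Assumptions.} The first assumption is in force throughout.

\begin{assumption}\label{ass:lip}
Hypotheses take values in $[0,1]$, and on every finite set of inputs their prediction vectors form a closed set. Each loss $\ell_i(z,u)$ is bounded and $1$-Lipschitz in $u$.
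\end{assumption}

Closedness ensures that every $h$ is empirically weakly dominated by an element of $\widehat\Pcal$. To find one, minimize $\sum_i\hatL_i(g)$ subject to $\widehat D(g,h)\leq0$. The same holds for $\Pcal$ if the inputs have finite support. The second assumption is optional.

\begin{assumption}\label{ass:convex}
The class $\Hcal$ is convex, and for some $\alpha\in(0,\frac12]$ all functions $u\mapsto\ell_i(z,u)-\frac\alpha2u^2$ are convex.
\end{assumption}

When we do not make Assumption~\ref{ass:convex}, we set $\alpha=0$ and read fractions with denominator $\alpha$ as $+\infty$. We write
\[
\psi_\alpha(v)=\min\{\sqrt v,\ v/\alpha\}.
\]
This function is increasing, concave and subadditive.

\subsection{Pareto excess bounds for any number of objectives}
Our starting point is that domination generalizes, even if the objectives do not generalize simultaneously.

\begin{lemma}[Generalization of Domination]\label{lem:domination}
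Let $r,\sigma>0$, $\delta\in(0,1)$ and $s=\log\bigl(2\min\{N,\Mcal_P(r)\}/\delta\bigr)$. With probability at least $1-\delta$, all $g,h\in\Hcal$ with $\|g-h\|_2\leq\sigma$ satisfy
\[
D(g,h)\leq\widehat D(g,h)+C\Bigl(r+\Rad(\Hcal)+\sigma\sqrt{s/n}+s/n\Bigr).
\]
\end{lemma}

\begin{theorem}[Pareto Excess Bound]\label{thm:upper}
Let $r,\delta,s$ be as in Lemma~\ref{lem:domination}. With probability at least $1-\delta$,
\[
\Ecal\leq C\bigl(r+\Rad(\Hcal)+\psi_\alpha(s/n)\bigr).
\]
\end{theorem}

\textbf{Proof sketch.} If $g$ is far from dominating $h$, then one objective witnesses this, and it can be chosen before the data are seen. The same witness works for all nearby pairs. Hence only one objective for each pair of net points has to be estimated well. Under Assumption~\ref{ass:convex}, a hypothesis that almost dominates a Pareto-optimal one is close to it in $L^2(P)$, which reduces the variance.

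\subsection{A lower bound for individual classes}
Theorem~\ref{thm:upper} uses a net at a single scale. The next result shows that this is optimal class by class. Fix $\rho>0$ such that two hypotheses of $\Hcal$ differ by at least $2\rho$ at some input. For binary classifiers one can take $\rho=\frac12$.

\begin{theorem}[Class-Wise Lower Bound]\label{thm:every}
Let $0<\Delta\leq c$, and let $N$ be an integer with $\Delta^{-3/2}\leq N\leq\Mcal(\Delta)$. Then there are a distribution, $N$ losses and a sample size $n\geq\Delta^{-2}\log N$ for which $\Ecal\geq c\rho\Delta$ with probability at least $\frac34$.
\end{theorem}

\textbf{Proof sketch.} We select well separated hypotheses $h_1,\dots,h_M$ and a reference hypothesis $h_0$. Each $h_j$ receives an objective in which it is slightly better than $h_0$, and it is clearly worse than $h_0$ in the objectives of the others. These objectives carry independent label noise. For some $j$ the noise erases the only advantage of $h_j$, so $h_0$ empirically dominates $h_j$ and its neighborhood. The difficulty is that $\Hcal$ is arbitrary, and other hypotheses could take the place of $h_j$. Two further objectives rule this out.

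\medskip
Let $n_\Hcal(\epsilon)$ be the smallest $n_0$ such that $\Pr\{\Ecal\leq\epsilon\}\geq\frac12$ for all $n\geq n_0$, all label spaces and distributions, and all finite families of losses that satisfy Assumption~\ref{ass:lip}.

\begin{corollary}[Sample Complexity]\label{cor:sample}
Let $\epsilon\in(0,1)$ and $\Delta=C\epsilon/\rho$. Then
\[
c\rho^2\,\frac{\log\Mcal(\Delta)}{\epsilon^2}\ \leq\ n_\Hcal(\epsilon)\ \leq\ C\,\frac{\log(2\Mcal(c\epsilon))}{\epsilon^2}.
\]
The upper bound always holds. The lower bound holds if $\Delta\leq c$ and $\Mcal(\Delta)\geq\Delta^{-3/2}$.
\end{corollary}

\paragraph{Discussion.} In particular, $n_\Hcal(\epsilon)$ is finite for all $\epsilon$ if and only if all uniform packing numbers are finite. In the range covered by Theorem~\ref{thm:every}, the union bound in~\eqref{eq:SL} is sharp until $N$ reaches the packing number. Beyond that point, further objectives cost nothing.

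\subsection{Optimal rates in terms of Rademacher complexity}
We now determine the best bound that can replace~\eqref{eq:SL}.

\begin{theorem}[Optimal Pareto Excess Bound]\label{thm:rate}
Let $\alpha\in[0,\frac12]$, $R\in[n^{-1/2},1]$ and
\[
\Lambda=R+\min\biggl\{\sqrt{\frac{\log N}{n}},\ \ \frac{\log N}{\alpha n},\ \ \sqrt R,\ \ \Bigl(\frac{R^2}{\alpha}\Bigr)^{1/3}\biggr\}.
\]
a) If $\Rad(\Hcal)\leq R$, then $\Ecal\leq C\bigl(\Lambda+\sqrt{\log(2/\delta)/n}\bigr)$ with probability at least $1-\delta$.

\smallskip\noindent
b) If $n,N\geq C$, then there is a problem with $\Rad(\Hcal)\leq R$ in which $\Ecal\geq c\Lambda$ with probability at least $\frac34$. Its input space is finite, $\Hcal$ is a product of intervals, the labels lie in $[-\frac12,\frac12]^N$, and $\ell_i(z,u)=\frac\alpha2u^2-y_iu$.
\end{theorem}

\textbf{Proof sketch.} For a), Sudakov minoration gives $\log\Mcal_P(r)\leq CnR^2/r^2$, and we optimize $r$ in Theorem~\ref{thm:upper}. For b), we use a box with one long side and about $\log M$ short sides, where $M\leq N$. The short sides distinguish $M$ Pareto-optimal hypotheses and contribute little to the Rademacher complexity. All noise acts along the long side, where the largest of $M$ fluctuations has order $\sqrt{\log M/n}$.

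\paragraph{Discussion.} Up to terms that do not depend on $u$, the loss in b) is the hinge loss for $\alpha=0$ and a squared loss for $\alpha=\frac12$. Convexity alone therefore does not improve the worst case, but curvature does. For constant $\alpha>0$, as many as $e^{\sqrt n}$ objectives can be handled at the single-objective rate $R$. At that point the second term of~\eqref{eq:SL} is already $n^{-1/4}$.

The general guarantees of~\cite{SL} for individual objectives and for scalarizations admit no such saturation.

\begin{proposition}\label{prop:others}
For $n,N\geq C$ there is a problem with two hypotheses and the following property. One hypothesis is worse than the other by $c\min\{1,\sqrt{\log N/n}\}$ in every objective, yet with probability at least $\frac34$ it is the unique minimizer of some empirical objective.
\end{proposition}

That hypothesis is then empirically Pareto-optimal. So the term $\sqrt{\log N/n}$ is necessary in Lemma~1, Theorem~2 and Theorem~3 of~\cite{SL}.

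\subsection{Summary}
Keeping all good trade-offs and rejecting all bad hypotheses have different statistical costs. For the empirically Pareto-optimal set, rejection requires a sample size that grows with $\log N$, even for two hypotheses. Keeping the good trade-offs requires only a sample size determined by the metric entropy of the class.

\section{Applications}\label{sec:applications}

\subsection{Linear and kernel predictors}
Let $\Hcal=\{x\mapsto\langle w,x\rangle:\|w\|\leq1\}$ on the unit ball of an infinite-dimensional Hilbert space, so that $\Rad(\Hcal)\leq n^{-1/2}$. Predictions lie in $[-1,1]$, which after rescaling affects only constants. For any number of objectives, Theorem~\ref{thm:rate}a) gives a Pareto excess of $O(n^{-1/4})$ for Lipschitz losses, and $O(n^{-1/3})$ if they are also strongly convex.

Both rates are tight for this class. For $R=n^{-1/2}$ and orthonormal inputs, the box in the main construction for Theorem~\ref{thm:rate}b) lies inside the unit ball. Add to each loss the distance of $u$ from the interval that the box allows at the given input. The losses remain $\alpha$-strongly convex and are $2$-Lipschitz. Clipping a hypothesis to the box now increases no loss. Hence Pareto-optimal points of the box remain Pareto-optimal in the ball. Moreover, clipping maps $\widehat\Pcal$ into the empirically Pareto-optimal set of the box without increasing a true objective. The lower bound therefore transfers.

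\subsection{Classification and nonparametric regression}
A binary class of VC-dimension $q\geq1$ has $\Mcal(\epsilon)\leq(C/\epsilon)^q$~\cite{Haussler95}. For $q$ independent thresholds on $q$ disjoint intervals, a volume argument gives $\Mcal(\epsilon)\geq(c/\epsilon)^q$. For this class with $q\geq2$ and small $\epsilon$, Corollary~\ref{cor:sample} yields
\[
n_\Hcal(\epsilon)=\Theta\bigl(q\,\epsilon^{-2}\log(1/\epsilon)\bigr).
\]
The logarithm of the classical VC bound, which chaining removes for one objective, is thus necessary for many.

The $1$-Lipschitz functions $[0,1]^q\to[0,1]$ have $\log\Mcal(\epsilon)=\Theta(\epsilon^{-q})$ for fixed $q$~\cite{KT}. Hence $n_\Hcal(\epsilon)=\Theta(\epsilon^{-q-2})$. For one objective and $q\geq3$, chaining shows that $O(\epsilon^{-q})$ samples suffice.

\subsection{Worst-case mixtures of objectives}
Let $W$ be a set of probability vectors. Put $\Lcal_W(h)=\sup_{w\in W}\sum_iw_i\Lcal_i(h)$, and define $\hatL_W$ analogously. The bounds of~\cite{Cortes} and \cite[Theorem~7]{SL} on $\Lcal_W-\hatL_W$ are one-sided, and so they also have a version that is independent of $N$.

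\begin{corollary}\label{cor:agnostic}
Let the losses take values in $[0,1]$, and let $\Rad(\Hcal)\leq R$ with $R\in[n^{-1/2},1]$. For each $W$, with probability at least $1-\delta$,
\[
\forall h\in\Hcal:\quad\Lcal_W(h)\leq\hatL_W(h)+C\Bigl(\sqrt R+\sqrt{\log(2/\delta)/n}\Bigr).
\]
For $n\geq C$ and unrestricted $N$ and $\mathcal Y$, the order $\sqrt R$ cannot be improved.
\end{corollary}

\section{Conclusion}
We showed that the Pareto excess bound holds for any number of Lipschitz objectives, and we determined its optimal form. Our lower bounds concern the empirically Pareto-optimal set. Some such restriction is needed, because a procedure that returns all of $\Hcal$ loses no trade-off. Our upper bounds use that all objectives share one input distribution.

Two questions remain open. First, we do not know whether the condition $N\geq\Delta^{-3/2}$ can be removed from Theorem~\ref{thm:every}. This would cover finite and one-parameter classes at all scales. Second, that theorem uses non-convex losses. For strongly convex losses we proved optimality in the worst case and for linear predictors, but not class by class.

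\appendix
\section{Appendix -- proofs of the main results}\label{sec:proofs}
Besides elementary tail bounds, symmetrization and the contraction inequality, we use three published results.
\begin{itemize}
\item[(F1)] \cite[Theorem~2.1]{BBM} Suppose that all $f\in\mathcal F$ satisfy $|f|\leq1$ and $Pf^2\leq\sigma^2$. Then, with probability at least $1-e^{-u}$,
\[
\sup_{f\in\mathcal F}(P-P_n)f\leq C\bigl(\Rad(\mathcal F)+\sigma\sqrt{u/n}+u/n\bigr).
\]
The same holds for $P_n-P$. For a single function, $\Rad(\mathcal F)=0$.
\item[(F2)] \cite[Theorem~1.1]{BL} For bounded $T\subset\R^n$, let $b(T)=\E\sup_{t\in T}\langle\omega,t\rangle$. Let $\mathfrak g(T)$ be the same quantity with a standard Gaussian vector in place of $\omega$. Then $T\subset T_1+T_2$ for sets with $\sup_{t\in T_1}\|t\|_{\ell^1}\leq Cb(T)$ and $\mathfrak g(T_2)\leq Cb(T)$.
\item[(F3)] (Sudakov minoration, see \cite[Chapter~3]{LT}) If $T$ contains $M$ points with pairwise Euclidean distances at least $a$, then $a\sqrt{\log M}\leq C\mathfrak g(T)$.
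\end{itemize}

\paragraph{Proof of Lemma~\ref{lem:domination}.}
Write $f_{i,g,h}(z)=\ell_i(z,g(x))-\ell_i(z,h(x))$, so that $|f_{i,g,h}|\leq|g-h|\leq1$.

Suppose first that $N\leq\Mcal_P(r)$. For fixed $i$, the class $\{f_{i,g,h}:\|g-h\|_2\leq\sigma\}$ has Rademacher complexity at most $2\Rad(\Hcal)$ by contraction. The claim follows from (F1) and a union bound over $i$.

Otherwise, let $G\subset\Hcal$ be an $r$-net in $L^1(P)$ of size $\Mcal_P(r)$. For each $(g_0,h_0)\in G^2$, fix an index $i$ that attains $D(g_0,h_0)$. This index does not depend on the sample. We apply (F1) to each of the resulting $|G|^2$ functions $f_{i,g_0,h_0}$, with $u=\log(2|G|^2/\delta)\leq2s$. Since $P_nf_{i,g_0,h_0}\leq\widehat D(g_0,h_0)$, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:net}
\forall g_0,h_0\in G:\quad D(g_0,h_0)\leq\widehat D(g_0,h_0)+C\bigl(\|g_0-h_0\|_2\sqrt{s/n}+s/n\bigr).
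\end{equation}
The class $\{|g-h|:\|g-h\|_1\leq r\}$ has second moments at most $r$ and Rademacher complexity at most $2\Rad(\Hcal)$. By (F1) and $\sqrt{rs/n}\leq r+s/n$, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:close}
\|g-h\|_1\leq r\quad\Longrightarrow\quad P_n|g-h|\leq C\bigl(r+\Rad(\Hcal)+s/n\bigr).
\end{equation}
Now let $\|g-h\|_2\leq\sigma$, and choose $g_0,h_0\in G$ within $L^1(P)$-distance $r$ of $g$ and $h$. Then $\|g_0-h_0\|_2\leq\sigma+2\sqrt r$. The triangle inequality and the Lipschitz property give
\[
D(g,h)\leq D(g_0,h_0)+2r,\qquad
\widehat D(g_0,h_0)\leq\widehat D(g,h)+P_n|g-g_0|+P_n|h-h_0|.
\]
Combining these with~\eqref{eq:net} and~\eqref{eq:close} proves the lemma.\qed

\paragraph{Proof of Theorem~\ref{thm:upper}.}
For each $h^*\in\Pcal$, choose $\hat h\in\widehat\Pcal$ with $\widehat D(\hat h,h^*)\leq0$. Lemma~\ref{lem:domination} with $\sigma=1$ gives the bound with $\sqrt{s/n}$ if $s\leq n$. If $s>n$, that bound is trivial because $D\leq1$.

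Now let Assumption~\ref{ass:convex} hold. For any $g\in\Hcal$, Pareto-optimality of $h^*$ and strong convexity give
\[
0\leq D\bigl(\tfrac{g+h^*}{2},h^*\bigr)\leq\tfrac12D(g,h^*)-\tfrac\alpha8\|g-h^*\|_2^2.
\]
Thus $D(g,h^*)\geq\frac\alpha4\|g-h^*\|_2^2$. Put $A=r+\Rad(\Hcal)+s/(\alpha n)$ and $\sigma^2=BA/\alpha$ for an absolute constant $B$. Then $\sigma\sqrt{s/n}\leq\sqrt B\,A$, so the error term in Lemma~\ref{lem:domination} is at most $C(1+\sqrt B)A$. We fix $B$ so large that this is less than $BA/4=\alpha\sigma^2/4$.

On the event of the lemma, suppose that $\|\hat h-h^*\|_2>\sigma$. Let $g$ be the point at distance $\sigma$ from $h^*$ on the segment to $\hat h$. By convexity, $\widehat D(g,h^*)\leq0$. The lemma then gives $D(g,h^*)<\alpha\sigma^2/4$, a contradiction. So the lemma applies to $\hat h$ itself and yields $D(\hat h,h^*)\leq BA/4$.

Which of the two bounds is smaller does not depend on the sample, so the theorem follows.\qed

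\medskip
The main lower bounds share one sampling scheme. Given integers $k,M$, a data point consists of an index $I\in\{0,\dots,k\}$ and independent uniform signs $\xi_1,\dots,\xi_M$. The index equals $0$ with probability $\frac12$ and each other value with probability $\frac1{2k}$. For $f\in\R^k$ and $i\in[M]$, put
\[
Qf=\frac1k\sum_{l=1}^kf(l),\quad
\widehat Qf=2P_n\bigl[f(I)\one_{I\geq1}\bigr],\quad
\hat p=2P_n\one_{I=0},\quad
Z_i=2P_n\bigl[\xi_i\one_{I=0}\bigr],\quad
\nu=\frac1{16}\sqrt{\frac{\log M}{n}}.
\]

\begin{lemma}\label{lem:sampling}
If $M\geq C$ and $n\geq\log M$, then the following hold together with probability at least $0.85$.
\begin{itemize}
\item[(i)] $\frac12\leq\hat p\leq\frac32$.
\item[(ii)] $|Z_i|\leq64\nu$ for all $i\in[M]$, and $Z_j\geq\nu$ for some $j\in[M]$.
\item[(iii)] $|\widehat Qf-Qf|\leq\sqrt{20(k/n)\,Qf^2}$ for all $f\in\R^k$.
\end{itemize}
\end{lemma}
\begin{proof}
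By Hoeffding's inequality, (i) fails with probability at most $2e^{-n/8}\leq2M^{-1/8}$. Condition on indices that satisfy (i), and let $m\geq n/4$ of them be zero. The variables $S_i=nZ_i/2$ are independent sums of $m$ signs. By Hoeffding's inequality again, some $|S_i|$ exceeds $2\sqrt{n\log M}$ with probability at most $2/M$. This gives the first part of (ii).

For the second part, let $\lambda=\sqrt{\log M/(4m)}\leq1$. Then $\E e^{\lambda S_i}\geq e^{m\lambda^2/4}=M^{1/16}$ and $\E e^{2\lambda S_i}\leq M^{1/2}$. By the Paley--Zygmund inequality, with probability at least $\frac14M^{-1/2}$ we have $e^{\lambda S_i}\geq\frac12M^{1/16}\geq M^{1/32}$. In that case $S_i\geq\frac1{16}\sqrt{m\log M}$, and hence $Z_i\geq\nu$. This fails for all $i$ with probability at most $e^{-\sqrt M/4}$.

For (iii), let $\hat q_l$ be the weights of $\widehat Q$, and put $V=k\sum_l(\hat q_l-1/k)^2$. Then $\E V\leq2k/n$, so $V\leq20k/n$ with probability at least $0.9$. Cauchy--Schwarz gives $|\widehat Qf-Qf|\leq\sqrt{V\,Qf^2}$. For large $M$, the other failure probabilities sum to at most $0.05$.
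\end{proof}

\paragraph{Proof of Theorem~\ref{thm:every}.}
Since $\Delta\leq c$, we may assume that $N$ exceeds any given absolute constant. Put
\[
\eta=\Delta/7000,\qquad k=\lceil17\Delta^{-1}\log N\rceil,\qquad M=\lceil N^{1/4}\rceil,\qquad n=\lceil8\eta^{-2}\log N\rceil.
\]
Then $k/n\leq\eta/40$, and $K:=50\eta/\nu$ is at most $4800$.

\emph{Step 1: the hypotheses.} Take $N$ hypotheses whose pairwise $L^1$-distances exceed $\Delta$ under some distribution, and draw $k$ inputs from that distribution. By the multiplicative Chernoff bound, a given distance falls below $\Delta/2$ on these inputs with probability at most $e^{-k\Delta/8}<N^{-2}$. We can therefore fix $x_1,\dots,x_k$ such that all pairwise distances are at least $\Delta/2$ in the pseudometric
\[
d(g,h)=\frac1k\sum_{l=1}^k|g(x_l)-h(x_l)|.
\]
Let $x_0$ be an input at which two elements of $\Hcal$ differ by at least $2\rho$. One of the two, called $h_0$, differs at $x_0$ by at least $\rho$ from at least half of our $N$ hypotheses. Cover $[0,1]$ by at most $2/\eta$ intervals of length $\eta$. For some $a\in[0,1]$, at least $\eta N/4$ hypotheses from that half have their $d$-distance to $h_0$ in $[a,a+\eta]$. Since $\Delta\geq N^{-2/3}$, we have $\eta N/4\geq M$. Call $M$ of them $h_1,\dots,h_M$. Define
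\[
\tau(u)=\min\{1,|u-h_0(x_0)|/\rho\},\qquad t(h)=\tau(h(x_0)).
\]
Then $t(h_0)=0$ and $t(h_1)=\dots=t(h_M)=1$.

\emph{Step 2: the objectives.} We use the sampling scheme with input $x_I$ and label $(I,\xi_1,\dots,\xi_M)$. Set $\xi_0=Z_0=0$ and
\[
b_0=8\eta-a,\qquad b_i=d(h_0,h_i)-14\eta\quad(i\in[M]).
\]
All $|b_i|$ are at most $1$. For $0\leq i\leq M$, consider the loss
\[
2\,|u-h_i(x_I)|\,\one_{I\geq1}+2\,(b_i+K\xi_i)\,\tau(u)\,\one_{I=0}.
\]
Its true and empirical objectives are
\[
F_i(h)=d(h,h_i)+b_it(h),\qquad\widehat F_i(h)=\hat d(h,h_i)+(\hat pb_i+KZ_i)\,t(h),
\]
where $\hat d(g,h)=\widehat Q|g-h|$. We add the loss $2\min\{\tau(u),1-\tau(u)\}\one_{I=0}$, whose true objective is $F_{M+1}(h)=\min\{t(h),1-t(h)\}$. These $M+2\leq N$ losses are $(10^4/\rho)$-Lipschitz. We normalize them at the end.

By Hoeffding's inequality, each of the bounds
\begin{equation}\label{eq:pairs}
|\hat p-1|\leq\eta,\qquad|\hat d(h_i,h_{i'})-d(h_i,h_{i'})|\leq\eta\quad(0\leq i,i'\leq M)
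\end{equation}
fails with probability at most $2e^{-n\eta^2/2}\leq2N^{-4}$. So \eqref{eq:pairs} and the conclusions of Lemma~\ref{lem:sampling} hold together with probability at least $\frac34$. Fix such a sample and an index $j$ with $Z_j\geq\nu$. Let $h\in\Hcal$ be any hypothesis with
\begin{equation}\label{eq:approx}
F_i(h)\leq F_i(h_j)+\eta\qquad\text{for all }0\leq i\leq M+1.
\end{equation}

\emph{Step 3: $h$ is close to $h_j$.} The case $i=M+1$ of~\eqref{eq:approx} shows that $t(h)\leq\eta$ or $t(h)\geq1-\eta$. Suppose that $t(h)\leq\eta$. Since $F_0(h_j)\leq9\eta$, the case $i=0$ gives $d(h,h_0)\leq11\eta$. Hence
\[
F_j(h)\geq d(h_0,h_j)-12\eta=F_j(h_j)+2\eta,
\]
which contradicts~\eqref{eq:approx}. So $t(h)\geq1-\eta$, and the case $i=j$ gives $d(h,h_j)\leq2\eta$. By Lemma~\ref{lem:sampling}(iii),
\[
\hat d(h,h_j)\leq2\eta+\sqrt{40\eta k/n}\leq3\eta.
\]

\emph{Step 4: $h$ is empirically dominated.} For $0\leq i\leq M$, Step~3 and~\eqref{eq:pairs} give
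\[
\hat d(h,h_i)\geq d(h_j,h_i)-4\eta,\qquad\hat d(h_0,h_i)\leq d(h_0,h_i)+\eta,\qquad\hat pb_it(h)\geq b_i-2\eta.
\]
Therefore
\[
\widehat F_i(h)-\widehat F_i(h_0)\geq F_i(h_j)-F_i(h_0)-7\eta+KZ_it(h)\geq
\begin{cases}
8\eta-7\eta,&i=0,\\
-14\eta-7\eta+25\eta,&i=j,\\
(3500-14)\eta-7\eta-3200\eta,&\text{otherwise.}
\end{cases}
\]
All three values are positive. Also $\widehat F_{M+1}(h)\geq0=\widehat F_{M+1}(h_0)$. Thus $h_0$ strongly dominates $h$ on the sample, and no element of $\widehat\Pcal$ satisfies~\eqref{eq:approx}.

The inputs have finite support, so some $h^*\in\Pcal$ weakly dominates $h_j$. Every $\hat h\in\widehat\Pcal$ then satisfies $D(\hat h,h^*)\geq D(\hat h,h_j)>\eta$. Multiplying the losses by $\rho/10^4$ and repeating objectives completes the proof.\qed

\paragraph{Proof of Corollary~\ref{cor:sample}.}
Replacing $\Hcal$ by an $r$-net in $L^1(P_n)$ and using the Rademacher bound for finite classes gives $\Rad(\Hcal)\leq r+\sqrt{2\log\Mcal(r)/n}$. The upper bound follows from Theorem~\ref{thm:upper} with $r=c\epsilon$ and $\delta=\frac12$. For the lower bound, choose the constant in $\Delta=C\epsilon/\rho$ so that the excess in Theorem~\ref{thm:every} exceeds $\epsilon$. Then take $N=\Mcal(\Delta)$, or arbitrarily large $N$ if this number is infinite.\qed

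\paragraph{Proof of Theorem~\ref{thm:rate}a).}
We first derive a standard form of Sudakov minoration. For an absolute constant $C_0$,
\begin{equation}\label{eq:sudakov}
r\geq C_0R\quad\Longrightarrow\quad\log\Mcal_P(r)\leq CnR^2/r^2.
\end{equation}
Let $T\subset\R^n$ be the set of prediction vectors on the sample. The nonnegative variables $b(T)/n$ and $\sup_{g,h}(P-P_n)|g-h|$ have means at most $R$ and $4R$, the latter by symmetrization and contraction. By Markov's inequality, there is a sample on which they are at most $3R$ and $12R$.

On this sample, an $r$-packing of size $M$ gives vectors with pairwise $\ell^1$-distances at least $n(r-12R)$. By (F2), each of them is within $\ell^1$-distance $CnR$ of a set $T_2$ with $\mathfrak g(T_2)\leq CnR$. If $C_0$ is large, the corresponding points of $T_2$ have pairwise $\ell^1$-distances at least $nr/2$. Their Euclidean distances are then at least $\sqrt n\,r/2$. Now (F3) gives $\sqrt n\,r\sqrt{\log M}\leq CnR$, which is~\eqref{eq:sudakov}.

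By subadditivity of $\psi_\alpha$, Theorem~\ref{thm:upper} yields
\[
\Ecal\leq C\Bigl(r+R+\psi_\alpha\bigl(n^{-1}\log\min\{N,\Mcal_P(r)\}\bigr)+\sqrt{\log(2/\delta)/n}\Bigr).
\]
The choice $r=R$ gives the first two terms of the minimum in $\Lambda$. By~\eqref{eq:sudakov}, the choices $r=C_0\sqrt R$ and $r=C_0(R^2/\alpha)^{1/3}$ give the third and the fourth. The best choice does not depend on the sample.\qed

\paragraph{Proof of Theorem~\ref{thm:rate}b).}
The losses $\frac\alpha2u^2-y_iu$ are $1$-Lipschitz and $\alpha$-strongly convex. We give one problem for each of the two summands of $\Lambda$, and use the one whose summand is larger.

The summand $R$ already arises for a single objective, which we repeat $N$ times. Let $x$ be uniform on $[n]$ and $\Hcal=[0,R]^n$, so that $\Rad(\Hcal)\leq R$. Independently of $x$, let $y=\frac12$ with probability $\frac14$ and $y=-\frac12$ otherwise. Then $\Lcal(h)-\Lcal(0)\geq\frac14Ph$. Every empirical minimizer equals $R$ at each input that was sampled exactly once and received the label $\frac12$. The number of such inputs has mean at least $n/(4e)$. By McDiarmid's inequality, it is at least $n/12$ with probability at least $\frac34$ if $n\geq C$. In that case $\Ecal\geq R/48$.

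We turn to the main construction.

\emph{Step 1: the parameters.} Let $v_*=\max\{R,(\alpha R)^{2/3}\}\leq1$. Distinguishing the cases $\alpha\leq\sqrt R$ and $\alpha>\sqrt R$ shows that
\[
\psi_\alpha(v_*)=\min\{\sqrt R,(R^2/\alpha)^{1/3}\},\qquad\sqrt{v_*}\,\psi_\alpha(v_*)=R.
\]
For a small absolute constant $c_0$, put $M=\min\{N,\lfloor e^{c_0nv_*}\rfloor\}$ and $v=(\log M)/n$. Since $nv_*\geq\sqrt n$, the number $M$ is large when $n$ and $N$ are. With $\nu=\sqrt v/16$, set
\[
k=\lceil65\log M\rceil,\qquad\theta=\min\Bigl\{\frac12,\frac{\nu}{48\alpha}\Bigr\},\qquad\gamma=2^{11}\theta\nu,\qquad\kappa=2^{-19},\qquad\eta=2^{-14}\theta\nu.
\]
The product $\theta\nu$ is within absolute constant factors of $\psi_\alpha(v)$. As $v\leq c_0v_*$, we can fix $c_0$ so that
\[
\gamma\leq\kappa,\qquad\sqrt{20k/n}\leq\tfrac1{32},\qquad\gamma\sqrt{k/n}\leq C\sqrt v\,\psi_\alpha(v)\leq R/2.
\]
Since $v\geq\min\{(\log N)/n,\,c_0v_*/2\}$, we also have $\eta\geq c(\Lambda-R)$.

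\emph{Step 2: the problem.} Choose $A_1,\dots,A_M\subset[k]$ with $|A_j\setminus A_i|\geq k/8$ for all $i\neq j$. Such sets exist, because uniformly random ones fail with probability at most $M^2e^{-k/32}<1$. We use the sampling scheme with input $x=I$, the class $\Hcal=[0,\theta]\times[0,\gamma]^k$, and the labels
\[
y_i=\begin{cases}\xi_i/4-\nu/8,&x=0,\\ \kappa,&x\in A_i,\\-1/2,&x\in[k]\setminus A_i.\end{cases}
\]
We repeat objectives if $M<N$. Maximizing over each coordinate separately gives $\Rad(\Hcal)\leq\theta/\sqrt n+\gamma\sqrt{k/n}\leq R$. For $R=n^{-1/2}$ we have $\theta\leq\frac12$ and $\gamma\sqrt k\leq\frac12$, so the box lies in the Euclidean unit ball, as used in Section~\ref{sec:applications}.

Let $h_0=(\theta,0,\dots,0)$ and $h_j=(0,\gamma\one_{A_j})$ for $j\in[M]$. On $[0,\gamma]$, the slope of the $j$-th loss is at most $-\kappa/2$ at inputs in $A_j$, and at least $\frac12$ at inputs in $[k]\setminus A_j$. Hence
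\begin{equation}\label{eq:growth}
\Lcal_j(h)-\Lcal_j(h_j)\geq\tfrac\nu{16}h(0)+\tfrac\kappa4Q|h-h_j|.
\end{equation}
So $h_j$ is the unique minimizer of $\Lcal_j$, and it is Pareto-optimal.

\emph{Step 3: empirical domination.} Fix a sample as in Lemma~\ref{lem:sampling} and an index $j$ with $Z_j\geq\nu$. Let $h$ satisfy $\Lcal_j(h)\leq\Lcal_j(h_j)+\eta$. By~\eqref{eq:growth}, $h(0)\leq\theta/2$ and $Q|h-h_j|\leq\gamma/16$. For every $i\in[M]$,
\[
2\bigl(\hatL_i(h)-\hatL_i(h_0)\bigr)=(\theta-h(0))\Bigl[\frac{Z_i}4-\frac{\hat p\nu}8-\frac{\hat p\alpha}2(\theta+h(0))\Bigr]+\widehat Q\Bigl[\frac\alpha2h^2-y_ih\Bigr].
\]
The first bracket is at least $Z_i/4-7\nu/32$. So the first summand is at least $\theta\nu/64$ for $i=j$, and at least $-17\theta\nu$ for every $i$. The second summand is at least
\[
\tfrac12\widehat Q\bigl[h\one_{[k]\setminus A_i}\bigr]-2\kappa\gamma,\qquad\text{where }2\kappa\gamma=\theta\nu/128.
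\]
For $i=j$, the total is thus at least $\theta\nu/128>0$. For $i\neq j$, we have $Q[h\one_{[k]\setminus A_i}]\geq\gamma/8-\gamma/16$. Lemma~\ref{lem:sampling}(iii) then gives $\widehat Q[h\one_{[k]\setminus A_i}]\geq\gamma/32=64\theta\nu$. So the total is at least $(32-17-\frac1{128})\theta\nu>0$.

Hence $h_0$ strongly dominates $h$ on the sample. Every $\hat h\in\widehat\Pcal$ therefore satisfies $D(\hat h,h_j)>\eta$, and $\Ecal\geq\eta$.\qed

\paragraph{Proof of Proposition~\ref{prop:others}.}
Use the sampling scheme with $k=1$ and $M=\min\{N,\lfloor e^n\rfloor\}$. Take the constant hypotheses $0$ and $1$ and the losses $\frac13(\nu/2-2\xi_i\one_{I=0})u$. Then $\Lcal_i(1)-\Lcal_i(0)=\nu/6$ for all $i$. For the index $j$ of Lemma~\ref{lem:sampling}(ii), however, $\hatL_j(1)-\hatL_j(0)=\frac13(\nu/2-Z_j)<0$.\qed

\paragraph{Proof of Corollary~\ref{cor:agnostic}.}
Let $r=C_0\sqrt R$. By~\eqref{eq:sudakov}, there is an $r$-net $G$ with $\log|G|\leq CnR$. Put $s=\log(2|G|/\delta)$. We may assume $s\leq n$, since otherwise the claim is trivial. For each $g\in G$, fix $w\in W$ with $\sum_iw_i\Lcal_i(g)\geq\Lcal_W(g)-r$. By Hoeffding's inequality, with probability at least $1-\delta/2$,
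\[
\forall g\in G:\quad\Lcal_W(g)\leq\hatL_W(g)+r+\sqrt{s/n}.
\]
The functionals $\Lcal_W$ and $\hatL_W$ are $1$-Lipschitz in $L^1(P)$ and $L^1(P_n)$, respectively. So~\eqref{eq:close} extends the bound to all of $\Hcal$.

For optimality, take the main construction for Theorem~\ref{thm:rate}b) with $\alpha=0$ and $N\geq e^n$, so that $\eta\geq c\sqrt R$. Replace its losses by $\frac12\bigl[1+\ell_i(z,h_0(x))-\ell_i(z,u)\bigr]$, and let $W$ be the whole simplex. In terms of the original problem,
\[
\Lcal_W(h_j)-\hatL_W(h_j)=\tfrac12\bigl[D(h_0,h_j)-\widehat D(h_0,h_j)\bigr].
\]
We have $D(h_0,h_j)\geq\theta\nu/16>\eta$ by~\eqref{eq:growth}, and $\widehat D(h_0,h_j)\leq0$ by Step~3 of that construction. With probability at least $\frac34$, the gap is therefore at least $\eta/2$.\qed

\end{document}
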